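# Damped Importance Weighting: Lifting the Curse of Horizon for Stochastic Policies at Constant All-Policy Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy policy gradient methods that ignore the shift in state distribution are biased. Importance sampling removes the bias, at a cost exponential in the horizon $H$. This paper shows that coverage alone offers a third option. The data are complete trajectories, with returns in $[0,1]$, from a known Markov behavior policy whose state distribution covers that of every policy within a factor $C$. We prove that the sensitivity of the state distribution to the policy is at most $2(C-1)$, for any horizon and any number of states. For fixed $C$, any policy whose action probabilities lie within fixed factors of the behavior policy's can then be evaluated to accuracy $\epsilon$ from $H^{O(\log(1/\epsilon))}$ trajectories. No critic, density-ratio class or model is needed, and this form of the rate is optimal. If $C$, $\epsilon$ and a lower bound on the behavior probabilities are fixed, a finite class containing an optimal policy suffices for off-policy learning polynomial in $H$. The exponent is doubly exponential in a polynomial of $C$, and for evaluation it must be at least exponential in $C$. When $C$ is polynomial in $H$, a realizable critic gives worst-case complexity $2^{\tilde\Theta(\sqrt H)}$ for two actions and uniform behavior.

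## 1 Introduction

A policy update computed from old data sees states drawn from the wrong distribution. The interpolated policy gradient (IPG) of Gu et al. (2017) accepts this mismatch and bounds the resulting bias. Like the trust-region analyses it builds on (Kakade & Langford, 2002; Schulman et al., 2015), the bound grows quadratically with the horizon. It is informative only when the two policies nearly coincide. The exact correction multiplies importance ratios along the trajectory (Precup et al., 2000), and its variance can be exponential in the horizon.

The standard way to say that old data are good is bounded *concentrability*: the behavior policy visits every state at least a $1/C$ fraction as often as any other policy does (Munos, 2003; Chen & Jiang, 2019). Existing guarantees pair this condition with further structure, such as a small state space, a class of density ratios, or a critic class closed under Bellman updates. Several lower bounds suggest that coverage is of little use without such structure (Foster et al., 2022; Jia et al., 2024; Krishnamurthy et al., 2025).

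We show that this picture changes for stochastic target policies, when the data are whole trajectories and $C$ is constant. Concentrability limits how much a state can remember about past actions. As a result, the return stays bounded on a complex neighborhood of the segment that interpolates between the behavior and target policies, and the width of that neighborhood does not depend on the horizon. The surrogate objective in the analysis of IPG is the first-order expansion along this segment. Suitably damped, $O(\log(1/\epsilon))$ further terms reach the target policy.

For fixed $C$ and fixed bounds on the action ratios, this gives evaluation from $H^{O(\log(1/\epsilon))}$ trajectories with no function approximation. At fixed accuracy it also gives policy learning polynomial in $H$ under policy realizability alone. Lower bounds show that the form of the rate, the stochasticity of the target and the restriction to small $C$ are all necessary for evaluation. For polynomial $C$, a realizable critic brings the exponent down to $\sqrt H$, up to logarithms, and no further. These results concern sample complexity, and the constants in the main theorem are far too large for practice.

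## 2 Preliminaries

We use a finite-horizon MDP, with $H\ge2$ in the role of $1/(1-\gamma)$. States and actions are finite but arbitrarily many, and each state belongs to one layer $h\in\{1,\dots,H\}$. The pair $(r_h,s_{h+1})$ is drawn given $(s_h,a_h)$. Rewards are nonnegative, and the return $R=\sum_h r_h$ is at most 1. Policies are Markov. We write $J(\pi)=\mathbb E_\pi[R]$, $J^*=\max_\pi J(\pi)$, and $d^\pi(s)$ for the probability that $\pi$ visits $s$. For functions, $\|\cdot\|$ is the supremum norm.

### 2.1 Off-Policy Data and Coverage

The learner receives $n$ independent trajectories from a known policy $\beta$ with $\beta(a|s)>0$. Let $\mu=d^\beta$. We say that $\beta$ has *concentrability* at most $C$ if

$$d^\pi(s)\le C\mu(s)\qquad\text{for every policy }\pi\text{ and every state }s. \tag{1}$$

All upper bounds assume (1). Unreachable states are discarded, so $\mu>0$. For $0<\alpha\le1\le\rho$, a policy $\pi$ is *$(\alpha,\rho)$-soft* if $\alpha\le\pi(a|s)/\beta(a|s)\le\rho$ everywhere. A soft policy may differ from $\beta$ by a constant at every step, so the two trajectory distributions can be nearly disjoint.

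### 2.2 Importance Weights and the Local Surrogate

Call $y(s,a)$ *centered* if $\sum_a\beta(a|s)y(s,a)=0$ for all $s$, and write $y_h=y(s_h,a_h)$. The main example is $y=\pi/\beta-1$. Let $e_j$ be the $j$-th elementary symmetric polynomial, and define

$$c_j(y)=\mathbb E_\beta[R\,e_j(y_1,\dots,y_H)].$$

For $y=\pi/\beta-1$, importance sampling gives

$$J\big((1-\nu)\beta+\nu\pi\big)=\mathbb E_\beta\Big[R\prod_{h}(1+\nu y_h)\Big]=\sum_{j=0}^H\nu^jc_j(y). \tag{2}$$

The sum $c_0+c_1$ is the local surrogate $\tilde J(\pi,\beta)$ of Kakade & Langford (2002), which Gu et al. (2017) also use.

## 3 Damped Importance Weighting

Given weights $\lambda_j\in[0,1]$, we replace the return by

$$J_\lambda(\pi)=\sum_j\lambda_j\,c_j(\pi/\beta-1). \tag{3}$$

If $\lambda_j=0$ for $j>k$, the weight attached to a trajectory is a polynomial of degree $k$ in the per-step ratios. For a soft policy it has size at most $(2\rho H)^k$.

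### 3.1 Relationship to Prior Estimators

| Weights $\lambda$ | Method |
|---|---|
| $(1,1,0,\dots)$ | Local surrogate (Kakade & Langford, 2002; Gu et al., 2017) |
| $(1,\dots,1,0,\dots)$ | Taylor truncation (Tang et al., 2020) |
| All equal to 1 | Importance sampling (Precup et al., 2000) |
| Eq. 4 | This paper |

Table 1: Estimators of the form (3).

Plain truncation is accurate only inside the disc where the terms of (2) decay. To go beyond that disc we take

$$\lambda_j=\Pr(X_1+\dots+X_j\le k),\qquad \Pr(X_i=m)=\frac{b\,(1-e^{-1/b})^m}{m}\quad(m\ge1), \tag{4}$$

where the $X_i$ are independent. Section 10 specifies $b>0$ and the integer $k$.

**Algorithm 1** Damped importance weighting

**input** trajectories from $\beta$, target $\pi$, weights $\lambda_0,\dots,\lambda_k$

1. For each trajectory, compute $y_h=\pi(a_h|s_h)/\beta(a_h|s_h)-1$.
2. Expand $\prod_h(1+\nu y_h)$ up to degree $k$ in $\nu$, obtaining $e_0,\dots,e_k$.
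3. Return $\hat J(\pi)$, the sample mean of $R\sum_{j\le k}\lambda_je_j$.

## 4 Theoretical Analysis

We first treat policies near $\beta$, then all soft policies, and finally large $C$. Proofs are in the appendix, Sections 8–13.

### 4.1 $\pi\approx\beta$: Bias Bounds without the Horizon

For centered $y$ and a state $s$ in layer $h$, define

$$(Ty)(s)=\mathbb E_\beta\Big[\sum_{t<h}y_t\;\Big|\;s_h=s\Big].$$

This is the derivative of $\log d^{\beta(1+\nu y)}(s)$ at $\nu=0$. Without coverage it can be as large as $(H-1)\|y\|$.

**Theorem 1.** *Under (1), every real or complex centered $y$ satisfies*

$$\|Ty\|\le2(C-1)\|y\|\qquad\text{and}\qquad|c_j(y)|\le(2C\|y\|)^j\quad\text{for all }j.$$

*For integer $C$, no constant below $C-1$ can replace $2(C-1)$.*

The proof gives every trajectory a permanent random rank. At each state, the higher-ranked half of the visitors tilts its actions one way and the lower-ranked half tilts the other way. Together they reproduce $\beta$. Each rank follows a legitimate policy, so (1) forces the ranks at every state to remain spread out. A large value of $Ty$ would make the ranks separate more than this allows.

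**Corollary 1.** *Assume (1) and $\eta=\|\pi/\beta-1\|\le1/(8C)$. Then*

$$|J(\pi)-\tilde J(\pi,\beta)|\le8C^2\eta^2.$$

*If $\pi=\pi_\theta$ and $\|\nabla_\theta\log\pi_\theta(a|s)\|_2\le G$ everywhere, then*

$$\Big\|\nabla_\theta J(\pi_\theta)-\sum_{s,a}\mu(s)\,\nabla_\theta\pi_\theta(a|s)\,Q^\pi(s,a)\Big\|_2\le12\,C^2\eta\,G.$$

The subtracted sum is the off-policy term of IPG with an exact critic. Neither the bias bounds nor the size of the trust region depends on $H$.

### 4.2 General Bounds for Soft Policies

To leave the trust region, we apply Theorem 1 at every policy between $\beta$ and $\pi$. These policies need coverage of their own, whereas (1) bounds their visitation only from above. The lower bound turns out to follow.

**Theorem 2.** *Under (1), every $(\alpha,\rho)$-soft policy satisfies, at every state,*

$$d^\pi(s)\ge\Big(\frac{\alpha}{2C}\Big)^{4\rho C^2}\mu(s).$$

Theorems 1 and 2 give the main result.

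**Theorem 3.** *Assume (1), and let $\epsilon,\delta\in(0,1)$. There is a number*

$$K=\exp\big(\exp\big(O(\rho C^2\log(2C/\alpha))\big)\big)$$

*and there are weights of the form (4), depending only on $(C,\alpha,\rho,\epsilon)$, with $k\le K\log(2/\epsilon)$ and the following properties.*

*(a) Every $(\alpha,\rho)$-soft $\pi$ satisfies $|J(\pi)-J_\lambda(\pi)|\le\epsilon/2$. If also $\pi=\pi_\theta$ and $\|\nabla_\theta\log\pi_\theta(a|s)\|_2\le G$ everywhere, then $\|\nabla_\theta J-\nabla_\theta J_\lambda\|_2\le G\epsilon/2$.*

*(b) Let $\Pi$ be a finite class of $(\alpha,\rho)$-soft policies, and let*

$$n\ge H^{K\log(2/\epsilon)}\log(2|\Pi|/\delta).$$

*With probability at least $1-\delta$, Algorithm 1 satisfies $|\hat J(\pi)-J(\pi)|\le\epsilon$ for all $\pi\in\Pi$.*

Maximizing $\hat J$ therefore finds a policy within $2\epsilon$ of the best in any finite soft class.

#### 4.2.1 Global Optimality under Realizability

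Mixing an optimal policy with $\beta$ at rate $\alpha$ loses at most $\alpha C$, whatever the horizon. Thus a class that contains an optimal policy need not be soft.

**Corollary 2.** *Assume (1) and $\beta(a|s)\ge1/\rho$ everywhere. Let $\Pi$ be a finite class containing a policy that is greedy for $Q^*$ at every state. There is $K'$, depending only on $(C,\rho,\epsilon)$, such that $H^{K'}\log(2|\Pi|/\delta)$ trajectories from $\beta$ suffice to find $\hat\pi$ with $J(\hat\pi)\ge J^*-\epsilon$, with probability at least $1-\delta$.*

In particular, this applies to the greedy policies of a finite critic class containing $Q^*$. No form of completeness is required.

### 4.3 Large $C$: Multi-Step Tests of a Critic

Section 6 shows that coverage alone stops helping evaluation once $C$ is of order $\log H$. A realizable critic class still gives a subexponential rate. The method uses importance sampling within blocks of about $\sqrt H$ steps and bootstraps between blocks.

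**Theorem 4.** *Assume (1) and $\beta(a|s)\ge1/\rho$ everywhere, with $\rho\ge2$. Let $\mathcal F$ be a finite class of $[0,1]$-valued critics. With*

$$n=O\Big(\rho^2C^2\,e^{4\sqrt{H\log\rho\,\log(2C)}}\;\frac{\log(H|\mathcal F|/\delta)}{\epsilon^2}\Big)$$

*trajectories, each of the following can be done with probability at least $1-\delta$.*

*(a) If $Q^\pi\in\mathcal F$ for a given policy $\pi$, estimate $J(\pi)$ within $\epsilon$.*

*(b) If $Q^*\in\mathcal F$, find an $\epsilon$-optimal policy.*

## 5 Related Work

The expansion (2) is a finite-horizon form of the one in Tang et al. (2020), whose convergence radius shrinks with the horizon. Marginalized importance sampling avoids exponential variance by estimating state ratios, which needs a function class or a small state space (Liu et al., 2018; Xie et al., 2019). With no structure, policy classes can be searched at a cost exponential in $H$ (Kearns et al., 1999). The closest precedent for Theorem 3 is Sekhari et al. (2021). They also extrapolate from low-order statistics, but they assume low-rank transitions, and their exponent depends on the rank.

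Foster et al. (2022) show that realizability and constant concentrability do not suffice for learning from isolated transitions. Jia et al. (2024) prove a superpolynomial lower bound for evaluating a deterministic policy from trajectories with a realizable critic. There the target's concentrability is polynomial in $H$. They also give a lower bound without realizability, to which Theorem 5(b) below is a close relative. Krishnamurthy et al. (2025) prove exponential lower bounds for agnostic learning with resets, with coverage measured over the policy class. None of these results covers the setting of Theorem 3 or Corollary 2.

Polynomial guarantees are known under pushforward concentrability (Xie & Jiang, 2021), and for trajectory data when every policy has linear action values (Tkachuk et al., 2024). Theorem 4 is a multi-step relative of the pairwise tournament of Xie & Jiang. A $\sqrt H$ exponent also appears in Li (2026), for policy learning with resets under pushforward concentrability.

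Three ideas come from outside reinforcement learning. Theorem 1 parallels the weight lemma and the Fourier growth bounds for regular branching programs (Braverman et al., 2014; Reingold et al., 2013; Lee et al., 2022). Those bounds depend on the number of states per layer, which our rank argument replaces by concentrability. Continuing a Taylor series along a strip by a change of variable follows Barvinok (2016). The moment matching in Theorem 6 follows lower bounds for support-size estimation (Wu & Yang, 2019).

## 6 Lower Bounds

Throughout this section there are two actions and $\beta$ is uniform. A task *needs* $n$ trajectories if no algorithm using fewer succeeds with probability $3/4$ on every finite MDP with the stated properties.

### 6.1 Without a Critic

Let $\pi_{3/4}$ choose the first action with probability $3/4$ at every state. This policy is $(1/2,3/2)$-soft.

**Theorem 5.** *Consider estimating the return within $\epsilon$, assuming only (1).*

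*(a) For $C=2$ and $2^{-\sqrt H}\le\epsilon\le1/8$, evaluating $\pi_{3/4}$ needs $\frac18H^{\log_2(1/\epsilon)/6}$ trajectories.*

*(b) For $C=2$ and $\epsilon=1/5$, evaluating a deterministic policy needs $2^{\Omega(H)}$ trajectories.*

*(c) For some $C=O(\log H)$ and $\epsilon=1/5$, evaluating $\pi_{3/4}$ needs $2^{\Omega(H/\log H)}$ trajectories.*

Part (a) matches Theorem 3 up to the constant in the exponent. Part (b) shows that softness is necessary. Part (c) shows that any valid $K$ in Theorem 3 is at least $e^{\Omega(C)}$.

### 6.2 With a Realizable Critic

**Theorem 6.** *For some $C=O(H^{3/2})$ and $|\mathcal F|=2$, each of the following needs $2^{\Omega(\sqrt H)}$ trajectories: evaluating a deterministic $\pi$ within $1/5$ when $Q^\pi\in\mathcal F$, and finding a $1/(20H)$-optimal policy when $Q^*\in\mathcal F$.*

| Concentrability | Target | Critic class | Trajectories |
|---|---|---|---|
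| Fixed, at least 2 | $(1/2,3/2)$-soft | None | $H^{\Theta(\log(1/\epsilon))}$ |
| 2 | Deterministic | None | $2^{\Omega(H)}$ |
| $O(\log H)$ | $(1/2,3/2)$-soft | None | $2^{\Omega(H/\log H)}$ |
| Polynomial in $H$ | Any | Realizable | $2^{\tilde\Theta(\sqrt H)}$ |

Table 2: Worst-case horizon dependence of evaluation. The first row uses the range of $\epsilon$ in Theorem 5(a). The other rows use $\epsilon=1/5$.

## 7 Discussion

Concentrability is usually applied once, to move an error from one distribution to another. Theorems 1 and 2 show that it also constrains the dynamics. At constant $C$, the constraint is strong enough to correct the state-distribution bias of soft policies at a cost polynomial in the horizon for each fixed accuracy.

The results require coverage of all policies, complete trajectories and known behavior probabilities. The exponent in Theorem 3 is located only between singly and doubly exponential growth in $C$. We do not know whether a realizable critic reduces it to a polynomial in $C$, or how much fresh on-policy data would improve Corollary 2.

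## References

Barvinok, A. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

Braverman, M., Rao, A., Raz, R., and Yehudayoff, A. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*, 2014.

Chen, J. and Jiang, N. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

Gu, S., Lillicrap, T., Ghahramani, Z., Turner, R. E., Schölkopf, B., and Levine, S. Interpolated policy gradient: Merging on-policy and off-policy gradient estimation for deep reinforcement learning. arXiv:1706.00387, 2017.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

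Kearns, M., Mansour, Y., and Ng, A. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

Krishnamurthy, A., Li, G., and Sekhari, A. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

Lee, C. H., Pyne, E., and Vadhan, S. Fourier growth of regular branching programs. *RANDOM*, 2022.

Li, G. The sample complexity of policy learning with $\mu$-resets. Preprint, 2026. Cited from memory.

Liu, Q., Li, L., Tang, Z., and Zhou, D. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

Munos, R. Error bounds for approximate policy iteration. *ICML*, 2003.

Precup, D., Sutton, R. S., and Singh, S. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

Reingold, O., Steinke, T., and Vadhan, S. Pseudorandomness for regular branching programs via Fourier analysis. *RANDOM*, 2013.

Schulman, J., Levine, S., Abbeel, P., Jordan, M., and Moritz, P. Trust region policy optimization. *ICML*, 2015.

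Sekhari, A., Dann, C., Mohri, M., Mansour, Y., and Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

Tang, Y., Valko, M., and Munos, R. Taylor expansion policy optimization. *ICML*, 2020.

Tkachuk, V., Weisz, G., and Szepesvári, C. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*, 2024.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

Xie, T. and Jiang, N. Batch value-function approximation with only realizability. *ICML*, 2021.

Xie, T., Ma, Y., and Wang, Y.-X. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*, 2019.

# 8 Proof for Theorem 1

## 8.1 An identity for state ratios

For centered $y$ and $s$ in layer $h$, let $w_y(s)=\mathbb E_\beta[\prod_{t<h}(1+y_t)\mid s_h=s]$. When $\pi=\beta(1+y)$ is a policy, $w_y=d^\pi/\mu$. On the first layer, $w_y=1$ and $Ty=0$. The Markov property gives

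$$w_y(s')=\mathbb E_\beta[w_y(s_h)(1+y_h)\mid s_{h+1}=s'] \tag{5}$$

and $(Ty)(s')=\mathbb E_\beta[(Ty)(s_h)+y_h\mid s_{h+1}=s']$. Multiplying $y$ by a function of the state keeps it centered. Induction over layers therefore yields

$$w_y=1+T(w_y\,y). \tag{6}$$

## 8.2 Main proof for Theorem 1

*Proof.* First let $y$ be real with $\|y\|\le1$, and fix a state $s^*$. By linearity there are numbers $g(s)$ such that

$$T(fy)(s^*)=\sum_sg(s)f(s)$$

for every function $f$ of the state. It suffices to show that $\sum_s|g(s)|\le2(C-1)$. Changing the sign of $y(s,\cdot)$ changes only the sign of $g(s)$, so we may assume $g\ge0$.

For each rank $u\in[0,1]$, define the policy

$$\pi_u(a|s)=\beta(a|s)\big(1+\operatorname{sgn}(u-m_s)\,y(s,a)\big),$$

and put $p_s(u)=d^{\pi_u}(s)/\mu(s)$. We choose the thresholds $m_s$ layer by layer, maintaining that each $p_s$ is a probability density on $[0,1]$.

On the first layer, $p_s\equiv1$. On layer $h$, the function $p_s$ depends only on earlier thresholds, and we take $m_s$ to be a median of it. Then

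$$\int_0^1\operatorname{sgn}(u-m_s)\,p_s(u)\,du=0. \tag{7}$$

Integrating (5) over $u$ and using (7) shows that $\int p_{s'}=1$ on layer $h+1$. This completes the construction.

Each $\pi_u$ is a policy, so (1) gives $p_s\le C$. A density on $[0,1]$ bounded by $C$ has mean at most $1-1/(2C)$. It also gives mass at most $2Ct$ to an interval of radius $t$, so

$$\int_0^1|u-m_s|\,p_s(u)\,du\ge\int_0^{1/(2C)}(1-2Ct)\,dt=\frac1{4C}.$$

By (6), $p_{s^*}(u)-1=\sum_sg(s)\operatorname{sgn}(u-m_s)\,p_s(u)$. Multiply by $u$, integrate, and use (7):

$$\frac{C-1}{2C}\ \ge\ \int_0^1u\,(p_{s^*}(u)-1)\,du\ =\ \sum_sg(s)\int_0^1|u-m_s|\,p_s(u)\,du\ \ge\ \frac1{4C}\sum_sg(s).$$

This proves the first bound for real $y$. For complex $y$, multiply $y$ by a unit scalar that makes $(Ty)(s^*)$ real and nonnegative, and take real parts.

For the coefficients, put $Lf=T(fy)$ and $M=2(C-1)$, so that $\|Lf\|\le M\|y\|\|f\|$. Since $T$ looks only at earlier layers, $L^H=0$. Then (6) gives $w_{\nu y}=\sum_j\nu^jL^j1$. Factors after step $h$ have conditional mean one, so

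$$\mathbb E_\beta\Big[R\prod_t(1+\nu y_t)\Big]=\sum_h\mathbb E_\beta\big[r_h\,w_{\nu y}(s_h)(1+\nu y_h)\big].$$

Compare coefficients of $\nu^j$, using $r_h\ge0$ and $R\le1$. This gives $|c_0|\le1$ and, for $j\ge1$,

$$|c_j(y)|\le(M^j+M^{j-1})\|y\|^j\le(2C\|y\|)^j.$$

For sharpness, take a walk on $\{1,\dots,C\}$ with a uniform start. Its actions move by $\pm1$, and it stays put when a move would leave the interval. Uniform $\beta$ preserves the uniform distribution, so (1) holds. Let $y(s,a)=a$. The stationary distribution of $\beta(1+\nu y)$ is proportional to $((1+\nu)/(1-\nu))^s$, whose normalized logarithmic derivative at $\nu=0$ and $s=C$ equals $C-1$. The chain is finite, irreducible and aperiodic, so the derivatives of its time marginals converge to this value. $\square$

## 8.3 Proof for Corollary 1

Let $y=\pi/\beta-1$. The first claim follows from $\sum_{j\ge2}(2C\eta)^j\le8C^2\eta^2$.

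Put $w=w_y$. Eq. 6 gives $\|w-1\|\le2C\eta\|w\|$, so $\|w-1\|\le\frac83C\eta\le\frac13$. Hence $\|1/w-1\|\le4C\eta$, and $\pi$ has concentrability at most $3C/2$.

For a unit vector $v$, the function $y'=(1/w-1)\langle v,\nabla_\theta\log\pi_\theta\rangle$ is centered under $\pi$. The gradient error in direction $v$ is, up to sign, $\sum_h\mathbb E_\pi[y'_hQ^\pi(s_h,a_h)]$. This is $c_1(y')$ with $\pi$ as the behavior policy. Theorem 1 bounds it by $3C\cdot4C\eta G$. $\square$

# 9 Proof for Theorem 2

The idea is that a deeply depleted state can be halved by many different policies, whose combined perturbation is small.

*Proof.* Put $y=\pi/\beta-1$, $w=w_y$ and $\xi=\alpha/(2C)\le1/2$. Note that $\|y\|\le\rho$. For $j\ge0$, let $\pi_j$ follow $\pi$ at states with $w(s)\le\xi^j$ and follow $\beta$ elsewhere. Write $w_j=d^{\pi_j}/\mu\le C$. We claim that

$$w_j\le\frac{C}{\alpha\xi^j}\,w=\frac{w}{2\xi^{j+1}}. \tag{8}$$

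This holds on the first layer. By (5), the induction step follows once we show, at each pair $(s,a)$ in the current layer, that

$$w_j\frac{\pi_j}{\beta}\le\frac{C}{\alpha\xi^j}\,w\,\frac\pi\beta.$$

If $w(s)\le\xi^j$, the two policies agree and the induction hypothesis applies. Otherwise the left side is at most $C$, and the right side is at least $C$ because $\pi/\beta\ge\alpha$. This proves (8).

Let $N=\lfloor4\rho C^2\rfloor$ and $f=\sum_{j=0}^{N-1}w_j\mathbf 1\{w\le\xi^j\}$. Fix a state with $f(s)>0$, and let $i$ be the largest index contributing to the sum. Bound that term by $C$ and the others by (8):

$$f(s)\le C+\sum_{j<i}\tfrac12\xi^{i-j-1}\le C+1.$$

Suppose that $w(s^*)\le\xi^N$. Then (8) gives $w_j(s^*)\le1/2$ for all $j<N$. Summing (6) over the policies $\pi_j$ and applying Theorem 1,

$$\frac N2\le\sum_{j<N}(1-w_j(s^*))=-T(fy)(s^*)\le2(C-1)(C+1)\rho.$$

Thus $N\le4\rho C^2-4\rho$, a contradiction. Hence $w>\xi^N\ge\xi^{4\rho C^2}$ everywhere. $\square$

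# 10 Proof for Theorem 3

Define

$$C'=C\Big(\frac{2C}\alpha\Big)^{4\rho C^2},\qquad r=\frac{\alpha}{16\rho C'},\qquad b=\frac r2,\qquad p=\frac{e^{-1/b}}2,\qquad k=\Big\lceil\frac1p\log\frac4{pr\epsilon}\Big\rceil.$$

Fix an $(\alpha,\rho)$-soft $\pi$ and put $y=\pi/\beta-1$. To handle gradients as well, fix a real function $u$ that is centered under $\pi$, with $\|u\|\le1$. For complex $\zeta$, the function $y^\zeta=y+\zeta(1+y)u$ is centered under $\beta$, and $\beta(1+y^\zeta)=\pi(1+\zeta u)$. Define the polynomial

$$\Phi(\nu,\zeta)=\mathbb E_\beta\Big[R\prod_h(1+\nu y_h^\zeta)\Big]=\sum_j\nu^jc_j(y^\zeta).$$

## 10.1 A bound along the interpolation

**Lemma 1.** *If $|\zeta|\le r$ and $\nu\in\mathbb C$ is within distance $r$ of $[0,1]$, then $|\Phi(\nu,\zeta)|\le2$.*

*Proof.* Write $\nu=\nu_0+\omega$ with $\nu_0\in[0,1]$ and $|\omega|\le r$. The policy $\beta'=\beta(1+\nu_0y)$ is $(\alpha,\rho)$-soft. By (1) and Theorem 2, it has concentrability at most $C'$. Factor

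$$1+\nu y^\zeta=(1+\nu_0y)(1+y'),\qquad y'=\frac{\omega y+\nu\zeta(1+y)u}{1+\nu_0y}.$$

The function $y'$ is centered under $\beta'$. Since $|\nu|\le2$, we have $\|y'\|\le3r\rho/\alpha\le1/(4C')$. Changing measure gives $\Phi(\nu,\zeta)=\mathbb E_{\beta'}[R\prod_h(1+y'_h)]$. Theorem 1, applied to $\beta'$, bounds its modulus by $\sum_j2^{-j}=2$. $\square$

## 10.2 Main proof for Theorem 3

*Proof.* Let $\chi(t)=-b\log(1-t)$. On the disc $|t|\le1-p$,

$$-b\log2\le\operatorname{Re}\chi(t)\le1+b\log2,\qquad|\operatorname{Im}\chi(t)|\le1.58\,b.$$

So $\chi(t)$ is within $2b=r$ of $[0,1]$. Fix $|\zeta|\le r$. By Lemma 1, the analytic function $F(t)=\Phi(\chi(t),\zeta)$ is bounded by 2 on this disc. Cauchy's estimate bounds its $m$-th Taylor coefficient by $2(1-p)^{-m}$.

At $t_1=1-2p$ we have $\chi(t_1)=1$ and $t_1/(1-p)\le1-p$. Truncating the series for $F(t_1)=\Phi(1,\zeta)$ after degree $k$ therefore costs at most $2e^{-pk}/p$.

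The function $z\mapsto\chi(t_1z)$ is the probability generating function of $X_i$ in (4). Hence the degree-$k$ truncation of $\chi^j$, evaluated at $t_1$, equals $\lambda_j$. It follows that the polynomial

$$E(\zeta)=\Phi(1,\zeta)-\sum_j\lambda_jc_j(y^\zeta)$$

satisfies $|E(\zeta)|\le2e^{-pk}/p\le r\epsilon/2$ for $|\zeta|\le r$.

At $\zeta=0$, this gives the value bound in (a). Cauchy's estimate also gives $|E'(0)|\le\epsilon/2$. For a unit vector $v$, choose $u=\langle v,\nabla_\theta\log\pi_\theta\rangle/G$. Then $G\,E'(0)=\langle v,\nabla_\theta J-\nabla_\theta J_\lambda\rangle$, which proves the gradient bound.

For (b), note that $\lambda_j=0$ for $j>k$, because $X_i\ge1$. Each summand of Algorithm 1 has mean $J_\lambda(\pi)$ and modulus at most $\sum_{j\le k}\binom Hj\rho^j\le(2\rho H)^k$. By Hoeffding's inequality and a union bound,

$$n\ge8(2\rho H)^{2k}\epsilon^{-2}\log(2|\Pi|/\delta)$$

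makes every sampling error at most $\epsilon/2$, with probability at least $1-\delta$. Finally, $1/p=2\exp(32\rho C'/\alpha)$ and $H\ge2$. Both $k$ and this sample size therefore have the stated form. $\square$

## 10.3 Proof for Corollary 2

Put $\alpha=\epsilon/(3C)$. Replace each $\pi\in\Pi$ by $\pi^\alpha=(1-\alpha)\pi+\alpha\beta$, which is $(\alpha,\rho)$-soft. Let $\pi_*\in\Pi$ be greedy for $Q^*$, and define $\Delta(s)=\sum_a\beta(a|s)(V^*(s)-Q^*(s,a))\ge0$. Telescoping $V^*$ along trajectories gives

$$J^*-J(\pi_*^\alpha)=\alpha\sum_sd^{\pi_*^\alpha}(s)\Delta(s)\le\alpha C\sum_s\mu(s)\Delta(s)=\alpha C\,(J^*-J(\beta))\le\frac\epsilon3.$$

Apply Theorem 3 to the softened class at accuracy $\epsilon/3$, and return the maximizer of $\hat J$. Its return is at least $J(\pi_*^\alpha)-2\epsilon/3$. $\square$

# 11 Proof for Theorem 4

*Proof.* Associate a policy $\pi_f$ with each $f\in\mathcal F$: the target $\pi$ in part (a), and a greedy policy for $f$ in part (b). Put $V_f(s)=\sum_a\pi_f(a|s)f(s,a)$, with value zero after the last layer. Let $f_\circ$ be the true critic, with value $V_\circ$ and policy $\pi_\circ$.

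Split the horizon into $L=\lceil H/k\rceil$ blocks $[h,h')$ of length at most $k=\lceil\sqrt{H\log(2C)/\log\rho}\rceil$. For a policy $\sigma$ and a function $t$ from states to $\{0,1\}$, define

$$D_h(f;t,\sigma)=\mathbb E_\beta\Big[t(s_h)\prod_{i=h}^{h'-1}\frac{\sigma(a_i|s_i)}{\beta(a_i|s_i)}\Big(V_f(s_h)-\sum_{i=h}^{h'-1}r_i-V_f(s_{h'})\Big)\Big].$$

The Bellman equations give $D_h(f_\circ;t,\pi_\circ)=0$ and $D_h(f_\circ;t,\pi_g)\ge0$ for all $g\in\mathcal F$.

Define the loss of $f$ as the maximum of $D_h(f;t,\pi_f)$ and $-D_h(f;t,\pi_g)$. The maximum runs over all blocks, all $g\in\mathcal F$, and $t\in\{1,\mathbf 1\{V_f>V_g\},\mathbf 1\{V_f<V_g\}\}$. The loss of $f_\circ$ is zero.

Each integrand is bounded by $2\rho^k$. With probability at least $1-\delta$, all these expectations, and all $\mathbb E[V_f(s_1)]$, are estimated within

$$\eta=O\big(\rho^k\sqrt{\log(H|\mathcal F|/\delta)/n}\big).$$

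Choose $f$ to minimize the empirical loss. Its true loss is at most $2\eta$.

Let $e=V_f-V_\circ$, with positive and negative parts $e_+$ and $e_-$. Following $\beta$ until layer $h$ and $\sigma$ afterwards is a Markov policy, so (1) applies to it. Use the test $\mathbf 1\{e>0\}$ with $\pi_f$, and the test $\mathbf 1\{e<0\}$ with $\pi_\circ$. Subtracting the corresponding expressions for $f_\circ$ gives

$$\mathbb E_\beta[e_\pm(s_h)]\le2\eta+C\,\mathbb E_\beta[e_\pm(s_{h'})].$$

Hence $m_h=\mathbb E_\beta|e(s_h)|$ satisfies $m_h\le4\eta+Cm_{h'}$ and $m_{H+1}=0$. Both $m_h$ and $Cm_{h'}$ are therefore at most $4\eta LC^{L-1}$.

In part (a), return the sample mean of $V_f(s_1)$. Its error is at most $5\eta LC^{L-1}$.

In part (b), return $\pi_f$. Define its loss over one block by

$$\ell_h(s)=V^*(s)-\mathbb E_{\pi_f}\Big[\sum_{i=h}^{h'-1}r_i+V^*(s_{h'})\;\Big|\;s_h=s\Big]\ge0.$$

The constant test gives $\mathbb E_\beta[\ell_h(s_h)]\le2\eta+m_h+Cm_{h'}\le10\eta LC^{L-1}$. Telescoping over blocks and applying (1),

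$$J^*-J(\pi_f)=\sum_{\text{blocks}}\mathbb E_{\pi_f}[\ell_h(s_h)]\le10\eta L^2C^L.$$

Since $L^4=O(4^L)$, it suffices in both parts to take $n=O(\rho^{2k}(2C)^{2L}\epsilon^{-2}\log(H|\mathcal F|/\delta))$. Substituting $k$ and $L$ finishes the proof. $\square$

# 12 Proof for Theorem 5

## 12.1 Hiding the state

We use the standard device of many randomly named states, as in Foster et al. (2022) and Jia et al. (2024).

Consider two MDPs $M_+$ and $M_-$ with the same states. Give each state a *label* that includes its layer. Suppose that $\beta$, the target policy and the critics in $\mathcal F$, if any, depend on states only through labels. Let $P_\pm$ be the laws under $\beta$ of the sequence of labels, actions and rewards.

**Lemma 2.** *If the target's returns in $M_+$ and $M_-$ differ by more than $2\epsilon$, then evaluation within $\epsilon$ needs a number $n$ of trajectories with $\mathrm{TV}(P_+^n,P_-^n)\ge1/2$.*

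*Proof.* Take $m$ disjoint copies of $M_\pm$, and start in a uniformly random copy. Within each copy, permute the names of states with the same label, uniformly and independently. This preserves returns, concentrability and realizability.

With probability at least $1-n^2/m$, no copy is visited twice. On that event, the observed names given the labels have the same law under both signs. An algorithm that succeeds with probability $3/4$ identifies the sign with that probability. Hence $\mathrm{TV}(P_+^n,P_-^n)+n^2/m\ge1/2$. Let $m\to\infty$. $\square$

The same argument applies to policy learning whenever an $\epsilon$-optimal policy identifies the sign.

## 12.2 Main proof for Theorem 5

*Proof.* Name the actions $+1$ and $-1$, with $+1$ first. Labels reveal only the layer.

Divide the episode into $B$ blocks, each producing a bit $x_i\in\{\pm1\}$. The initial state contains a uniformly random $j$-element set $S$ of blocks. Later states retain $S$ and the product of the bits produced so far by blocks in $S$. The only reward in $M_\pm$ is $(1\pm\prod_{i\in S}x_i)/2$, paid at the end of the last block.

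In each construction below, the blocks are independent under $\beta$ and their bits are unbiased. Let $g_i$ be the conditional mean of $x_i$ given the actions. Given the actions, $2R-1$ has mean $\pm z$, where

$$z=\binom Bj^{-1}\sum_{|S|=j}\prod_{i\in S}g_i.$$

The products are orthogonal and bounded by 1, so $\mathbb E_\beta[z^2]\le1/\binom Bj$. The Hellinger affinity of $P_+$ and $P_-$ is $\mathbb E_\beta\sqrt{1-z^2}\ge1-1/\binom Bj$. Thus $\mathrm{TV}(P_+^n,P_-^n)^2\le2n/\binom Bj$. Whenever Lemma 2 applies,

$$n\ge\frac18\binom Bj. \tag{9}$$

(a) Take $B=H$ and $x_i=a_i$. Given $S$, the running product is either fixed under every policy or uniform under $\beta$. Hence $C\le2$. Put $j=\lceil\log_2(1/\epsilon)\rceil-2$. The returns of $\pi_{3/4}$ differ by $2^{-j}>2\epsilon$. Since $\frac13\log_2(1/\epsilon)\le j\le\sqrt H$, we have $\binom Hj\ge(H/j)^j\ge H^{\log_2(1/\epsilon)/6}$.

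(b) Use the same construction with $j=\lfloor H/2\rfloor$ and the policy that always plays $+1$. Its returns are 1 and 0.

(c) Let $W$ be the least even integer with $W\ge16\log(8H)$. Each block runs the walk of Section 8.2 on $\{1,\dots,W\}$ for $2W$ steps, from a fresh uniform position. Its bit is $+1$ if the walk ends in the upper half. Under $\beta$, the position is uniform and independent of $S$ and the running product. Hence $C\le2W$.

Ending in the lower half requires either that the block's actions sum to at most $W/2$, or that some suffix of them sums to at most $-W/2$. Under $\pi_{3/4}$, these events have probability at most $e^{-W/16}$ by Hoeffding's inequality and $3^{-W/2}$ by gambler's ruin. So all bits are $+1$ with probability at least $3/4$, and the returns differ by at least $1/2$. Apply (9) with $B=\lfloor H/(2W)\rfloor$ and $j=\lfloor B/2\rfloor$, leaving any remaining layers idle. $\square$

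# 13 Proof for Theorem 6

Let $k$ be the largest integer with $k(k+1)+2\le H$, and put $\tau=1/(4k)$ and $p_0=1/(8k^3)$.

## 13.1 Matching moments

**Lemma 3.** *There is a finitely supported random pair $(p,\omega)$ with $p\in[p_0,1]$ such that $\omega=0$ with probability $1/2$, $|\omega-1|\le\tau$ otherwise, and*

$$\mathbb E[(1-\omega)q(p)]=0$$

*for every polynomial $q$ of degree at most $k$ with $q(0)=0$.*

*Proof.* Markov's polynomial inequality states that $\max_{[0,1]}|q'|\le2k^2\max_{[0,1]}|q|$. Hence $|q(x)|\le2k^2x\max_{[0,1]}|q|$. The maximum is therefore attained on $I=[1/(4k^2),1]$, and $|q(p_0)|\le\tau\max_I|q|$.

By the Hahn–Banach and Carathéodory theorems, there are finitely many points $p_i\in I$ and coefficients $z_i$ with $q(p_0)=\sum_iz_iq(p_i)$ for all such $q$, and $0<\sigma:=\sum_i|z_i|\le\tau$. Take the pair $(p_0,0)$ with probability $1/2$, and the pair $(p_i,1+\sigma\operatorname{sgn}z_i)$ with probability $|z_i|/(2\sigma)$. $\square$

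## 13.2 Main proof for Theorem 6

*Construction.* Put $\kappa=(1+\tau)/(1-\tau)$ and $v_i=\kappa^{i-k-1}$. Then $v_{k+1}=1$ and $v_1\ge(1-2\tau)^k\ge1/2$.

The MDP $M_b$, for $b=\pm1$, has $k$ epochs. Each epoch consists of $k$ ordinary steps and one checkpoint. The state contains a position $x\in\{-1,0,1\}$, initially 1. It also contains a pair $(p,\omega)$ from Lemma 3, drawn afresh at the start of each epoch. There is a separate absorbing state. Labels reveal the layer, the position and absorption, but not the pair.

- At an ordinary step, the action *keep* leaves $x$ unchanged. The action *redraw* sets $x$ to each of $\pm1$ with probability $p/4$, and to 0 otherwise.
- At the checkpoint of epoch $i$, the action is irrelevant. The episode continues, with the same $x$, with probability $\omega/\kappa$. Otherwise it is absorbed with reward $(1+Z)/2$, where $Z\in\{\pm1\}$ and
$$\Pr(\text{absorbed},\,Z=\pm1)=\tfrac12\big(1-\omega/\kappa\pm b\,v_i\,x\,(1-\omega)\big).$$
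- An episode that survives all epochs takes one final step. It is absorbed with reward $(1+Z)/2$, where $\mathbb E[Z]=bx$.

These probabilities are nonnegative. For $\omega=0$ this follows from $v_i\le1$. Otherwise $1-\omega/\kappa\ge\tau\ge|1-\omega|$.

*Realizability.* The target $\pi$ always keeps. At a checkpoint, $(\omega/\kappa)v_{i+1}+(1-\omega)v_i=v_i$. Backward induction gives $V^\pi=(1+bv_ix)/2$ throughout epoch $i$. By symmetry, redrawing at an ordinary step has action value $1/2$. Thus $Q^\pi$ depends only on the label, the action and $b$, which gives a class of two critics. The two returns differ by $v_1\ge1/2$.

*Coverage.* The pairs $(p,\omega)$ and the absorption time do not depend on the actions. Condition on them. At each unabsorbed layer after the first, $\beta$ gives every position probability at least $p_0/8$, through a redraw at the latest ordinary step. Hence $C\le8/p_0=64k^3$.

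*Indistinguishability.* Consider a visible trajectory absorbed in epoch $i$. The difference between its probabilities under $M_+$ and $M_-$ is a multiple of

$$x\;\mathbb E\big[(1-\omega)(p/4)^u(1-p/2)^{u'}\big].$$

Here $x$ is the position at the checkpoint. The counts $u$ and $u'$ are the numbers of redraws in that epoch that land on a nonzero position and on zero, so $u+u'\le k$.

The difference vanishes if $x=0$. If $x\ne0$ and the epoch contains a redraw, then $u\ge1$, and it vanishes by Lemma 3. So $P_+$ and $P_-$ differ only on trajectories that have an epoch without a redraw or that survive all epochs. Each epoch is survived with probability $\mathbb E[\omega]/\kappa\le1/2$. Therefore $\mathrm{TV}(P_+,P_-)\le(k+1)2^{-k}$, and Lemma 2 gives

$$n\ge\frac{2^{k-1}}{k+1}=2^{\Omega(\sqrt H)}.$$

*Policy learning.* Prepend a state with two actions. One enters the construction, and the other leads to absorption with a fair $\{0,1\}$ reward. This at most doubles $C$. Scale all rewards by $1/(2H)$. At every later step, absorbed or not, add a reward of $1/(2H)$ for *keep*. The total reward remains at most 1.

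The added reward is at least any difference between scaled action values of $\pi$, so keeping is optimal after the first step. Hence $Q^*$ again depends only on the label, the action and $b$. The two initial actions differ in value by $v_1/(4H)\ge1/(8H)$, and $b$ determines which is better. A $1/(20H)$-optimal policy chooses the better action with probability greater than $1/2$, and so identifies $b$. The visible data carry no more information about $b$ than before, so the same lower bound holds. $\square$
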